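# Beyond Fixed Coordinates: Provable Affine Mean-Field Variational Inference with Score Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field variational inference is well understood for log-concave targets once the coordinates are fixed, but its accuracy depends on those coordinates. Existing methods choose them by spectral heuristics or local search, with no guarantee relative to the best choice. We show that this choice can be made near-optimally in polynomial time. For a strongly log-concave target on $\mathbb R^d$ with condition number $\kappa$, let $\mathrm{OPT}$ be the least KL error of a linear image of a product measure. Our algorithm **FLARE** (**FL**ow-based **A**xis **RE**covery) uses $\operatorname{poly}(d,\kappa,1/\varepsilon)$ score queries and operations, and finds coordinates with mean-field error at most
$$O(\kappa^{20})\cdot\mathrm{OPT}+\varepsilon .$$
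The factor is independent of the dimension. No spectral gap, non-Gaussianity, or small-error assumption is needed. We also show that any factor below $1.36$ is NP-hard to achieve, even as $\kappa\to1$. For targets with bounded condition number, this determines the approximability of the problem up to a constant.

## 1 Introduction

Variational inference replaces an intractable distribution by the closest member of a simple family. The classical choice is the mean-field family of product measures. For strongly log-concave targets, the best product approximation is unique and can be computed by provably convergent algorithms (Lacker et al., 2024; Jiang et al., 2024; Arnese and Lacker, 2024).

However, a target can be an exact product in one basis and have mean-field error of order $d$ in another. Challis and Barber (2012) therefore proposed optimizing a linear change of variables together with the marginals. Rotated mean-field methods have recently returned to this idea (Chen and Liu, 2025; Sheng et al., 2025). The joint problem is nonconvex even for log-concave targets, and these works leave a basic question open: *can an efficient algorithm find coordinates that compete with the best ones?*

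We answer this question affirmatively. The main idea is to represent a distribution by the velocity of its probability flow, viewed as a function of the Gaussian starting point. This representation commutes with rotations, sends products to coordinatewise vector fields, and turns KL divergence into squared $L^2$ distance up to dimension-free factors. The problem becomes one of agnostically fitting a coordinatewise field in an unknown basis. We solve the required fitting problem within an absolute constant factor, uniformly over all Hermite degrees.

As a result, we obtain a dimension-free approximation factor for the KL objective itself. To our knowledge, this is the first global guarantee for the choice of coordinates on general strongly log-concave targets. A reduction from vertex cover shows that a constant loss is unavoidable.

## 2 Related Work

**Choosing Coordinates for Variational Inference.** Challis and Barber (2012) and Sheng et al. (2025) optimize the linear map by local methods. Chen and Liu (2025) diagonalize a cross-moment of position and score, which is exact for Gaussian targets. They also iterate this step, in the spirit of Gaussianization (Chen and Gopinath, 2000). Proposition 3.2 shows that one rotation chosen this way can have error $\Omega(d)$ when $\mathrm{OPT}=0$.

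**Independent Components and Diagonalization.** Minimizing mutual information over rotations is the contrast of Comon (1994). Finite-sample guarantees usually assume an exact product model with quantitative non-Gaussianity (Auddy and Yuan, 2023; Kubal et al., 2024). Randomized joint diagonalization needs no eigenvalue gap, but its error bound loses polynomial factors in the dimension (He and Kressner, 2022). Our first stage is initialized by the random contraction and spectral truncation techniques of Ma et al. (2016) and Schramm and Steurer (2017).

**Transport Flows and Query Learning.** The flow we use is due to Kim and Milman (2012). Its Lipschitz properties were studied further by Mikulincer and Shenfeld (2023), and its stability in Fisher information by Chewi et al. (2025). We need a two-sided comparison with KL divergence. Smoothed derivative queries were used for agnostic learning by Diakonikolas et al. (2024). Our rounding steps use the distance to a measure (Chazal et al., 2011), filtering (Lin and Vitter, 1992), and threshold rounding for vertex cover (Hochbaum, 1982).

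## 3 Problem Setup and Preliminaries

The target is $\pi\propto e^{-V}$ on $\mathbb R^d$, with $d\ge2$. One query returns $\nabla V(x)$. For an invertible matrix $A$, define
$$\mathrm{MF}(A):=\inf_{q\text{ product}}\mathrm{KL}(A_\#q\,\|\,\pi),\qquad \mathrm{OPT}:=\inf_A\mathrm{MF}(A).$$
This benchmark includes every rotated product measure and every Gaussian.

Let $\gamma=\mathcal N(0,I_d)$ and $\mathcal H=L^2(\gamma\otimes\mathrm{Unif}[0,1])$, with variables $(x,\rho)$. For $\mathcal H$-valued vectors and matrices, $\|\cdot\|^2$ is summed over entries. We write $f_p$ for the Hermite component of degree $p$ in $x$, and set $Nf=\sum_p pf_p$. For unit vectors, let $s(u,v):=1-\langle u,v\rangle^2$. The symbols $C$ and $\lesssim$ involve only absolute constants.

### 3.1 Assumptions

**Assumption 3.1 (Conditioning).** The potential $V$ is $C^2$, is minimized at the origin, and satisfies $I\preceq\nabla^2V\preceq\kappa I$.

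The location of the minimizer is only a normalization. More generally, we call a law $e^{-W}$ *$K$-regular* if $K^{-1}I\preceq\nabla^2W\preceq KI$.

### 3.2 Challenges

**Limitations of Second Moments.** The matrices used by spectral rules may contain no information about the correct basis.

**Proposition 3.2 (Barrier for second-moment rules).** *Consider any deterministic rule that chooses a rotation $R$ from $\operatorname{Cov}(\pi)$, $\mathbb E_\pi[\nabla V\nabla V^\top]$, and $\mathbb E_\gamma[x\nabla V^\top]$. There are targets with $\kappa=O(1)$ and $\mathrm{OPT}=0$ for which $\mathrm{MF}(R)=\Omega(d)$.*

**Hardness of Exact Optimization.** Non-Gaussian directions can conflict with one another, and deciding which to keep is a combinatorial problem.

**Proposition 3.3 (Hardness of approximation).** *Fix $c<1.36$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no $\operatorname{poly}(d,1/\varepsilon)$-time randomized Turing machine finds $A$ with $\mathrm{MF}(A)\le c\cdot\mathrm{OPT}+\varepsilon$. This holds for explicit potentials with $\kappa=1+O(d^{-2})$.*

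Both propositions are proved in Appendix G.

## 4 Algorithm

The algorithm whitens the target, computes its flow representation, and extracts a basis in three stages.

### 4.1 Derived Oracles from Score Queries

**The Flow Representation.** Let $\pi$ be regular, and let $\pi_\rho$ be the law of $X_\rho=\rho X+\sqrt{1-\rho^2}Z$, where $X\sim\pi$ and $Z\sim\gamma$ are independent. Define
$$F^\pi_\rho(x):=\frac{\nabla\log\pi_\rho(x)+x}{\rho}=\mathbb E[X-\nabla V(X)\mid X_\rho=x].\tag{1}$$
The solution of $\partial_\rho\Phi^\pi_\rho=F^\pi_\rho(\Phi^\pi_\rho)$ with $\Phi^\pi_0(x)=x$ pushes $\gamma$ to $\pi_\rho$. We represent $\pi$ by
$$b^\pi(x,\rho):=\partial_\rho\Phi^\pi_\rho(x).$$

**The Normalized Jacobian.** For $b=b^\pi$, let $T$ be the symmetric part of
$$(1+N)^{-1/2}(\nabla b-\mathbb E_\gamma\nabla b).$$
This is a matrix with entries in $\mathcal H$. Thus $Ty\in\mathbb R^d\otimes\mathcal H$ and $T(y,y')\in\mathcal H$ for vectors $y,y'$. For $z\in\mathcal H$, let $T\langle z\rangle$ be the real matrix $(\langle T_{jk},z\rangle)_{jk}$, and define the symmetric matrix $M_z$ by
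$$y^\top M_zy=\|Ty-y\otimes z\|^2 .$$

**Correlations.** For a symmetric contraction $Q$, set $R_z(Q):=\mathbb E[z(x,\rho)z(x',\rho)]$, where $x,x'$ are jointly Gaussian, each with law $\gamma$, and $\mathbb E[xx'^\top]=Q$.

The algorithm needs only the Gram matrix of the entries of $T$ and values of $R_z$. Appendix B shows how to estimate both.

Below, $\xi<1/2$ is a tolerance and $\Lambda\ge1$ bounds the Lipschitz constant of $b$ in $x$. Set $J=\lceil\log_2(\Lambda^2/\xi)\rceil$ and $\mathcal G=\{1,\tfrac12,\ldots,2^{-J}\}$.

### 4.2 Componentwise Recovery

**Stage I: Separating the Components.** Start with the list $\mathcal L=\{0\}$. For each power of two $\ell\in[\sqrt\xi,4\Lambda]$, let $P$ project onto the eigenvectors of $M_0$ with eigenvalue at most $\ell^2$. Repeat the following $(2d)^C$ times.

1. Draw a standard Gaussian $g$ in the span of the entries of $T$. Let $y$ be a top unit eigenvector of $PT\langle g\rangle P$, and set $z=T(y,y)$.
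2. For $J$ rounds, replace $y$ by a bottom unit eigenvector of $M_z$ and then $z$ by $T(y,y)$. Add the final $z$ to $\mathcal L$.

Next solve the semidefinite program
$$\min\sum_{z\in\mathcal L}\langle X_z,M_z\rangle\quad\text{subject to}\quad X_z\succeq0,\quad\sum_zX_z=I.\tag{2}$$
Place mass $\operatorname{tr}X_z$ at each $z$. Define
$$\operatorname{rad}(z)^2:=\min\Big\{\sum_{z'}m_{z'}\|z'-z\|^2:\ 0\le m_{z'}\le\operatorname{tr}X_{z'},\ \sum_{z'}m_{z'}=1\Big\}.$$
Scan the nonzero $z\in\mathcal L$ with $\operatorname{rad}(z)\le\|z\|/100$ in increasing order of radius. Select $z$ unless $\|z-z'\|\le(\|z\|+\|z'\|)/4$ for some previously selected $z'$. Keep the $d$ selected elements of largest norm, padding with zeros if necessary. Call them $z_1,\ldots,z_d$, and let $v_i^0$ be a bottom unit eigenvector of $M_{z_i}$.

**Stage II: Refining Each Direction.** For each $i$, write
$$Q_{v,\tau}=(1-\tau)I+\tau vv^\top,\qquad \Psi_{t,\tau}(v)=R_{z_i}(e^{-2t}Q_{v,\tau})-R_{z_i}(e^{-3t}Q_{v,\tau}).$$
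For each $t\in\mathcal G$, start at $v_i^0$ and take $2J$ steps on the sphere. At step $k=0,1,\ldots$, set $\theta_k=\frac\pi4(0.8)^k$ and $\tau=\frac12\min\{1,t/\theta_k^2\}$. Move a geodesic distance $\theta_k/4$ in the direction of the estimated spherical gradient of $\Psi_{t,\tau}$. Among all iterates for all $t$, let $v_i$ minimize the estimate of $R_{z_i}(I)-R_{z_i}(vv^\top)$. Every estimate has error at most $\xi$.

### 4.3 Assembling the Basis

**Stage III: Orthogonalization.** For $r\in\mathcal G$, let $\widetilde D_i(r)\ge0$ estimate $R_{z_i}(I)-R_{z_i}((1-r)I)$ within $\xi$. The cost of moving direction $i$, and its slope, are
$$c_i(s):=\min_{r\in\mathcal G}(\widetilde D_i(r)+\xi)\max\{1,s/r\},\qquad w_i(r):=c_i(r)/r.$$

1. *Bound the overlaps.* Over $X_{i,r}\succeq0$ with $\sum_r\operatorname{tr}X_{i,r}=1$ and $\sum_{i,r}X_{i,r}=I$, minimize
$$\sum_{i}\sum_{r\in\mathcal G}\Big(c_i(r)\operatorname{tr}X_{i,r}+w_i(r)\langle X_{i,r},I-v_iv_i^\top\rangle\Big).\tag{3}$$
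Let $X_i=\sum_{r\le\bar r_i}X_{i,r}$, where $\bar r_i\in\mathcal G$ is smallest such that $\operatorname{tr}X_i\ge1/2$. Discard $i$ if $v_i^\top X_iv_i<\frac12\operatorname{tr}X_i$. Otherwise let $v_i'$ be a top unit eigenvector of $X_i$.

2. *Resolve conflicts.* For retained indices, let $G_{ij}=\langle v_i',v_j'\rangle$. Over the laws of random radii $\mathbf r_i\in\mathcal G$, solve the linear program
$$\min\ \sum_i\mathbb E\,c_i(\mathbf r_i)+\sum_{i\ne j}G_{ij}^2\int_0^\infty\big(\mathbb P[w_i(\mathbf r_i)>a]+\mathbb P[w_j(\mathbf r_j)>a]-1\big)_+\,da.\tag{4}$$
Let $r_i$ be smallest with $\mathbb P[\mathbf r_i\le r_i]\ge2/3$.

3. *Orthogonalize.* By one SVD, find orthonormal $y_i$ minimizing $\sum_iw_i(r_i)|y_i-v_i'|^2$ over the retained indices. Complete them to a basis $Y$.

> **Algorithm 1: FLARE**
> 1. Estimate the covariance $\widehat\Sigma$ of $\pi$ by Langevin sampling.
> 2. Run Stages I–III on the flow representation of $(\widehat\Sigma^{-1/2})_\#\pi$.
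> 3. Return $\widehat A=\widehat\Sigma^{1/2}Y$.

## 5 Main Results

We use unit-cost real arithmetic and count eigendecompositions as polynomial-time primitives. Convex programs are solved to additive error $\xi$.

**Theorem 5.1 (Near-optimal coordinates).** *Under Assumption 3.1, for every $\varepsilon\in(0,1)$, FLARE uses $\operatorname{poly}(d,\kappa,1/\varepsilon)$ queries and operations. With probability at least $0.99$, its output satisfies*
$$\mathrm{MF}(\widehat A)\le C\kappa^{20}\,\mathrm{OPT}+\varepsilon .$$

Any mean-field solver can then be run in these coordinates. The product of the marginals is already a good approximation.

**Corollary 5.2 (An explicit approximation).** *Let $q$ be the product of the marginals of $(\widehat A^{-1})_\#\pi$, and let $\widehat q=\widehat A_\#q$. With the same complexity and success probability,*
$$\mathrm{KL}(\widehat q\|\pi)+\mathrm{KL}(\pi\|\widehat q)+W_2^2(\widehat q,\pi)\le C\kappa^{C}\,\mathrm{OPT}+\varepsilon.$$

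For whitened targets the output is a rotation. This gives a guarantee for independent component analysis without assuming that independent components exist.

**Corollary 5.3 (Least dependent components).** *Let $\pi$ be $K$-regular, with mode $0$ and covariance $I$. For orthogonal $U$, let $\mathcal I(U)$ be the KL divergence of $(U^\top)_\#\pi$ from the product of its marginals. In polynomial time, with probability at least $0.99$, Stages I–III return an orthogonal $Y$ with*
$$\mathrm{MF}(Y)\le CK^{20}\,\mathrm{OPT}+\varepsilon,\qquad \mathcal I(Y)\le CK^C\inf_U\mathcal I(U)+\varepsilon.$$

## 6 Proof Sketch

We first explain the exact case and then state the bounds that control misspecification. Complete proofs are in the appendix.

### 6.1 A Simple Setting

Suppose that $\pi$ is isotropic and is a product in an orthonormal basis $u_1,\ldots,u_d$. The flow acts on these coordinates separately, so
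$$T=\sum_iu_i\otimes u_i\otimes\zeta_i,$$
where $\zeta_i$ is a centered function of $(u_i\cdot x,\rho)$. By independence, the $\zeta_i$ are orthogonal. Hence $T\langle g\rangle$ has eigenvectors $u_i$ with independent Gaussian eigenvalues, and one eigendecomposition finds every direction with $\zeta_i\ne0$. The remaining factors are Gaussian, so any basis of their span works.

### 6.2 Dimension and Accuracy Dependence

The first step moves the general problem into a Hilbert space.

**Proposition 6.1 (Flow embedding).** *For $K$-regular laws $\pi$ and $\mu$,*
$$\frac{1}{4K^2}\mathrm{KL}(\pi\|\mu)\le\|b^\pi-b^\mu\|^2\le8K^5\,\mathrm{KL}(\pi\|\mu).$$

Now fix an orthonormal basis $(u_i)$ and functions $h_i$ on $\mathbb R\times[0,1]$. Assume that $h_i$ has only Hermite degrees at least two and that $\|\partial_xh_i\|\le\Lambda$. Set
$$\eta:=\Big\|b_{\ge2}-\sum_iu_i\,h_i(u_i\cdot x,\rho)\Big\|^2 .$$
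The operator $(1+N)^{-1/2}\nabla$ is an isometry on centered functions and lowers degrees by one. Therefore
$$T=\sum_iu_i\otimes u_i\otimes\zeta_i+E,\qquad\|E\|^2\le\eta,\tag{5}$$
where the $\zeta_i=((1+N)^{-1/2}\partial_xh_i)(u_i\cdot x,\rho)$ are centered and mutually orthogonal. Define
$$\lambda_{i,p}:=\|(\zeta_i)_p\|=\|(h_i)_{p+1}\|,\qquad\lambda_i:=\|\zeta_i\|,\qquad D_i(s):=\sum_{p\ge1}\lambda_{i,p}^2\big(1-(1-s)^p\big).$$
The quantity $D_i(s(v,u_i))$ is the price of using $v$ in place of $u_i$. High-degree components need much finer angular accuracy than low-degree ones, which is why Stage I alone is not enough.

**Proposition 6.2 (Separation).** *With probability at least $0.999$, after relabeling,*
$$\sum_i\Big(\|z_i-\zeta_i\|^2+\lambda_i^2\,s(v_i^0,u_i)\Big)\lesssim\eta+d\xi .$$

Each component is affected only by its own slices of $E$. The squared norms of these slices sum to at most $2\|E\|^2$, so no dimension factor appears.

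**Proposition 6.3 (Refinement).** *For every $i$,*
$$D_i(s(v_i,u_i))\lesssim\|z_i-\zeta_i\|^2+\lambda_i^2\,s(v_i^0,u_i)+J\xi .$$

The run with parameter $t$ competes with the noise at degrees near $1/t$. These noise levels are summable over $t$, so no degree factor appears.

**Proposition 6.4 (Orthogonalization).** *For every orthonormal basis $(u_i)$,*
$$\sum_ic_i(s(y_i,v_i))\lesssim\sum_ic_i(s(u_i,v_i)).$$

**Combining the Stages.** Together these propositions give
$$\sum_iD_i(s(y_i,u_i))\lesssim\eta+dJ\xi.\tag{6}$$
We apply (6) to a near-optimal product approximation, move its factors to the basis $Y$, and return to KL divergence through Proposition 6.1.

## 7 Conclusion

For well-conditioned log-concave targets, the best linear coordinates for mean-field inference can be matched within a constant factor, and that factor cannot approach one unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The result has three limitations. The polynomial in the running time has large degree. We do not know whether the approximation factor must depend on $\kappa$. Finally, for anisotropic targets the output competes with every rotation but is not itself a rotation.

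---

**Roadmap of the Appendix.** Appendix A collects standard tools. Appendix B analyzes the flow and its simulation. Appendices C, D, and E treat the three stages. Appendix F proves the main results, and Appendix G proves the claims of Section 3.2.

## A Technical Tools

We use the following known facts.

**(F1)** If $\nu=e^{-W}$ and $\alpha I\preceq\nabla^2W\preceq\beta I$ with $\alpha>0$, then $\beta^{-1}I\preceq\operatorname{Cov}(\nu)\preceq\alpha^{-1}I$, and the marginals of $\nu$ obey the same Hessian bounds. These are the Cramér–Rao, Brascamp–Lieb, and Prékopa inequalities. Moreover (Bakry et al., 2014),
$$\tfrac\alpha2W_2^2(\mu,\nu)\le\mathrm{KL}(\mu\|\nu)\le\tfrac1{2\alpha}\mathbb E_\mu|\nabla\log(\mu/\nu)|^2.$$

**(F2)** The $W_2$ distance between two laws is at least that between centered Gaussians with the same covariances (Gelbrich, 1990). For $S\succeq0$, one has $W_2(\mathcal N(0,S^2),\gamma)=\|S-I\|_F$.

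**(F3)** A centered Gaussian symmetric $d\times d$ matrix $H$ satisfies $\mathbb E\|H\|_{\rm op}\le(2\|\mathbb EH^2\|_{\rm op}\log2d)^{1/2}$ (Tropp, 2015).

**(F4)** For $\nu$ as in (F1), Langevin Monte Carlo started within $\sqrt{d/\alpha}$ of the mode reaches $W_2$ error $\delta/\sqrt\alpha$ in $\operatorname{poly}(d,\beta/\alpha,1/\delta)$ gradient steps (Durmus and Moulines, 2019).

**(F5)** Hermite components of degree $p$ correspond isometrically to symmetric $p$-tensors, here with entries in $L^2[0,1]$. Functions of $u\cdot x$ correspond to multiples of $u^{\otimes p}$. Mehler's formula reads $R_z(Q)=\sum_p\langle z_p,Q^{\otimes p}z_p\rangle$.

## B The Flow Representation

### B.1 Regularity and Symmetry

**Lemma B.1.** *Let $\pi$ be $K$-regular and set $c_\rho=1+\rho^2(K-1)$. Then $\pi_\rho$ is $c_\rho^{-1}$-strongly log-concave. The field $F_\rho^\pi$ is $L(\rho)$-Lipschitz, where $L\le K$ and $\int_0^1L\le\log K$. In particular, $b^\pi$ is $K^2$-Lipschitz in $x$.*

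*Proof.* The law of $X$ given $X_\rho=x$ has potential $V(y)+\frac{|x-\rho y|^2}{2(1-\rho^2)}$, and
$$-\nabla^2\log\pi_\rho(x)=\frac{I}{1-\rho^2}-\frac{\rho^2\operatorname{Cov}(X\mid X_\rho=x)}{(1-\rho^2)^2}.$$
By (F1), this matrix lies between $I/c_\rho$ and $I/c_\rho'$, where $c'_\rho=1-\rho^2(1-1/K)$. Hence
$$-\frac{\rho(1-1/K)}{c_\rho'}I\preceq\nabla F^\pi_\rho\preceq\frac{\rho(K-1)}{c_\rho}I.$$
Each coefficient is at most $K$ in absolute value and integrates to $\frac12\log K$. Grönwall's inequality shows that $\Phi_\rho^\pi$ is $K$-Lipschitz, which gives the last claim. ∎

Three symmetries follow directly from (1):

- For orthogonal $U$, we have $b^{U_\#\pi}(x,\rho)=Ub^\pi(U^\top x,\rho)$.
- Translating $\pi$ by $m$ adds the constant $m$ to $b^\pi$.
- For a product $\bigotimes_i\nu_i$, the $i$-th coordinate of $b$ is $b^{\nu_i}(x_i,\rho)$.

The next lemma explains why the algorithm may ignore the linear part of $b$.

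**Lemma B.2.** *Let $\nu$ be a $K$-regular law on $\mathbb R$ with mean zero and variance one. Then $b^\nu=\beta(\rho)x+h$, where $h=b^\nu_{\ge2}$ and $\|\beta\|\le K\|h\|$.*

*Proof.* Each $\Phi_\rho^\nu$ has mean zero and variance one under the Gaussian. Write $\Phi_\rho^\nu=a(\rho)x+n_\rho$, where $n_\rho$ has degrees at least two. Then $\|n_\rho\|\le1$, and $a=\mathbb E\,\partial_x\Phi_\rho^\nu\ge e^{-\int L}\ge1/K$. Differentiating $a^2+\|n_\rho\|^2=1$ gives $|a'|\le K\|\partial_\rho n_\rho\|$. Square and integrate in $\rho$. ∎

### B.2 Proof of Proposition 6.1

Set $k(\rho)=\mathrm{KL}(\pi_\rho\|\mu_\rho)$ and $\phi(\rho)^2=\mathbb E_{\pi_\rho}|F_\rho^\pi-F_\rho^\mu|^2$. We have $\nabla\log(\pi_\rho/\mu_\rho)=\rho(F_\rho^\pi-F_\rho^\mu)$. The two continuity equations therefore give de Bruijn's identity $k'=\rho\phi^2$, with $k(0)=0$.

The log-Sobolev inequality for $\mu_\rho$ gives $k\le\frac12c_\rho\rho k'$. Equivalently, $kc_\rho/\rho^2$ is nondecreasing. Thus $k(\rho)\le K\rho^2k(1)$, and integration by parts yields
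$$k(1)\le\int_0^1\phi^2\,d\rho=k(1)+\int_0^1\frac{k}{\rho^2}\,d\rho\le2K\,k(1).\tag{7}$$

Let $\delta(\rho)=\|b^\pi(\cdot,\rho)-b^\mu(\cdot,\rho)\|_{L^2(\gamma)}$. Then $\|\Phi^\pi_\rho-\Phi^\mu_\rho\|_{L^2(\gamma)}\le\int_0^\rho\delta$. Adding and subtracting $F_\rho^\mu(\Phi^\pi_\rho)$ shows that
$$|\delta(\rho)-\phi(\rho)|\le L(\rho)\int_0^\rho\delta .$$
It follows at once that $\|\phi\|_2\le2K\|\delta\|_2$. Conversely, Grönwall's inequality gives $\int_0^\rho\delta\le K\|\phi\|_2$, so $\|\del\!ta\|_2\le2K^2\|\phi\|_2$. Combining these bounds with (7) proves the proposition. ∎

### B.3 Simulating the Oracles

**Lemma B.3.** *Let $\pi$ be $K$-regular with mode $0$. The Gram matrix of the entries of $T$ can be estimated to error $\delta$, with failure probability at most $\delta$, in $\operatorname{poly}(d,K,1/\delta)$ queries and operations. The same holds for $R_z(Q)$ when $z=T(y,y)$ and $|y|=1$. It also holds for the spherical gradient of $\Psi_{t,\tau}$, with an extra factor $\operatorname{poly}(1/t)$.*

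*Proof.* We pass successively from $F$ to $b$ to $T$.

*The field $F$.* The conditional law in (1) is $K^{-1}$-strongly log-concave with condition number at most $K^2$. Gradient descent locates its mode. The integrand in (1) is $K$-Lipschitz, so (F4) and averaging estimate $F_\rho(x)$ to root-mean-square error $\delta$ at cost $\operatorname{poly}(d,K,|x|,1/\delta)$. Since $\mathbb E_{\pi_\rho}F_\rho=\mathbb EX$, we also have $|F_\rho(x)|\le\operatorname{poly}(d,K)(1+|x|)$.

*The field $b$.* Use the scheme $x_{j+1}=x_j+\int_{\rho_j}^{\rho_{j+1}}F_\rho(x_j)\,d\rho$, estimating each integral by Monte Carlo. With step size $h$, the local error is at most $h^2\operatorname{poly}(d,K)(1+|x|)$. Errors are amplified by at most $e^{\int L}\le K$. This evaluates $\Phi_\rho(x)$, and hence $b(x,\rho)$, at polynomial cost.

*The matrix $T$.* We have $(1+N)^{-1/2}=\mathbb E\,e^{-aN}$ for $a\sim\mathrm{Gamma}(1/2,1)$. With $\sigma=\sqrt{1-e^{-2a}}$, Gaussian integration by parts gives
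$$e^{-aN}\nabla b(x,\rho)=\sigma^{-1}\,\mathbb E_{g\sim\gamma}\big[(b(e^{-a}x+\sigma g,\rho)-b(e^{-a}x,\rho))g^\top\big].$$
The case $a=\infty$ gives $\mathbb E_\gamma\nabla b$. Dropping $a<a_0$ costs $O(K^2\sqrt{a_0})$ in operator norm. Thus $T(x,\rho)$ can be evaluated at polynomial cost, and $\|T(x,\rho)\|_{\rm op}\le2K^2$.

Gram entries and correlations are expectations of products of two such bounded quantities, so averaging estimates them. By (F5), the second derivatives of $\Psi_{t,\tau}$ along unit-speed geodesics are $O(K^4/t^2)$. Finite differences therefore give its gradient. ∎

## C Separating the Components

This appendix proves Proposition 6.2. Stage I depends only on the Gram operator $\Gamma$ of $T$ on symmetric matrices. We first assume that $\Gamma$ is known exactly.

Let $\bar\zeta_i=\zeta_i/\lambda_i$, with $\bar\zeta_i=0$ if $\lambda_i=0$. Define the local noise levels
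$$\sigma_i^2:=\|Eu_i\|^2+\|E\langle\bar\zeta_i\rangle\|_F^2+\xi .$$
Bessel's inequality gives $\sum_i\sigma_i^2\le2\eta+d\xi$.

### C.1 Constructing the List

Fix $i$ and omit it from the notation. For $z\in\mathcal H$, put $\Delta=\|z-\zeta\|$ and $S=T-I\otimes z$. Note that $\|Su\|\le\Delta+\sigma$.

**Lemma C.1.** *Every unit vector $y$ satisfies*
$$\|T(y,y)-\zeta\|\le2\sigma+\sqrt{s(y,u)}\,\big(\|Sy\|+2\Delta+\sigma\big).\tag{8}$$
*If $y$ is a bottom eigenvector of $M_z$, then*
$$\|Sy\|\le\Delta+\sigma,\qquad\lambda\sqrt{s(y,u)}\le2(\Delta+2\sigma).\tag{9}$$

*Proof.* Write $y=\alpha u+\beta w$, where $w\perp u$ is a unit vector and $\beta=\sqrt{s(y,u)}$. By (5),
$$T(y,y)-\zeta=\beta^2(z-\zeta)+\alpha^2E(u,u)+2\alpha\beta E(u,w)+\beta^2S(w,w).$$
Also $\beta\|Sw\|\le\|Sy\|+\|Su\|$. These two facts give (8).

The first bound in (9) follows from minimality. The second is trivial if $\Delta\ge\lambda/2$, so assume otherwise. Contracting $Sy$ with $\bar\zeta$ gives the vector
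$$\lambda\alpha u+E\langle\bar\zeta\rangle y-\langle z,\bar\zeta\rangle y,$$
whose norm is at most $\Delta+\sigma$. Project it onto $u^\perp$ and use $\langle z,\bar\zeta\rangle\ge\lambda/2$. ∎

**Lemma C.2.** *With probability at least $0.999$, for every $i$ there is $z\in\mathcal L$ with $\|z-\zeta_i\|\lesssim\sigma_i$.*

*Proof.* Let $c$ be a sufficiently small absolute constant. If $\sigma>c\lambda$, take $z=0$. Otherwise $\sqrt\xi\le\lambda\le\Lambda$, so the algorithm tries a level $\ell\in[2\lambda,4\lambda]$.

*Truncation preserves $u$.* View $T$ as a map from $\mathbb R^d$ to $\mathbb R^d\otimes\mathcal H$, so that $M_0=T^*T$. With $f=u\otimes\bar\zeta$, we have $Tu=\lambda f+e_1$ and $T^*f=\lambda u+e_2$, where $e_1,e_2$ have norm at most $\sigma$. Hence
$$(M_0-\lambda^2I)u=T^*e_1+\lambda e_2.$$
On the range of $I-P$, the singular values of $T$ exceed $2\lambda$. Therefore $|(I-P)u|\le\frac{2\sigma}{3\lambda}+\frac{\sigma}{3\lambda}=\sigma/\lambda$.

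*Initialization.* Extending $g$ to a span containing $\zeta$ does not change $T\langle g\rangle$. We may thus write
$$PT\langle g\rangle P=g_1PT\langle\bar\zeta\rangle P+H,$$
where $g_1\sim\mathcal N(0,1)$ is independent of $H$ and $\mathbb EH^2\preceq PM_0P\preceq16\lambda^2I$.

Let $B=8\sqrt{2\log2d}$. By (F3), $\|H\|_{\rm op}\le B\lambda$ with probability at least $1/2$. Independently, $g_1\ge B/c$ with probability $(2d)^{-O(1)}$. On both events,
$$\|g_1^{-1}PT\langle g\rangle P-\lambda uu^\top\|_{\rm op}\le c\lambda+3\sigma\le4c\lambda .$$
The top eigenvector $y$ then satisfies $\sqrt{s(y,u)}\lesssim c$. It lies in the range of $P$, so $\|Ty\|\le4\lambda$. Applying (8) with $z=0$ gives $\|T(y,y)-\zeta\|\le\lambda/50$.

*Contraction.* By (8) and (9), one round replaces an error $\Delta\le\lambda/50$ by an error of at most
$$2\sigma+6(\Delta+2\sigma)^2/\lambda\le\Delta/4+3\sigma .$$
After $J$ rounds the error is at most $5\sigma$. Repetition and a union bound over $i$ finish the proof. ∎

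### C.2 Selecting from the List

Assign each $u_iu_i^\top$ to the element supplied by Lemma C.2. This is feasible for (2) and has value $O(\sum_i\sigma_i^2)$.

For the computed solution, set $m_{z,i}=u_i^\top X_zu_i$. Then $\sum_zm_{z,i}=1$ and $\sum_im_{z,i}=\operatorname{tr}X_z$. By (5), every $y$ satisfies
$$\sum_i\langle y,u_i\rangle^2\|z-\zeta_i\|^2\le2y^\top M_zy+2\|Ey\|^2.$$
Pair this inequality with $X_z$ and sum over $z$. With $a_i^2:=\sum_zm_{z,i}\|z-\zeta_i\|^2$, we obtain
$$\sum_ia_i^2\lesssim\eta+d\xi.\tag{10}$$

For a selected $z$, let $B_z$ be the closed ball of radius $2\operatorname{rad}(z)$ around it, and define
$$\omega_z^2:=\sum_{z'\in B_z}\sum_im_{z',i}\|z'-\zeta_i\|^2.$$
The selection rule makes these balls disjoint, so $\sum_z\omega_z^2\le\sum_ia_i^2$. Each ball has mass at least $3/4$ by Markov's inequality. Consequently,
$$\min_i\|z-\zeta_i\|\le2\operatorname{rad}(z)+2\omega_z.\tag{11}$$

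Say that a selected $z$ *points to* $i$ if $\|z-\zeta_i\|\le0.3(\|z\|+\lambda_i)$. The cosine between $z$ and $\zeta_i$ is then at least $0.82$. Since the $\zeta_i$ are orthogonal, $z$ points to at most one index.

*Match* $z$ with $i$ if $\|z-\zeta_i\|\le\|z\|/5$. This implies that $z$ points to $i$. The selection rule prevents two elements from matching the same index. For an unmatched $z$, (11) and $\operatorname{rad}(z)\le\|z\|/100$ give $\|z\|\lesssim\omega_z$.

Let $e_i=\|z-\zeta_i\|$ if $i$ is matched with $z$, and let $e_i=\lambda_i$ otherwise. In both cases $e_i\le\lambda_i$. Thus $e_i\lesssim a_i$ whenever $a_i\ge\lambda_i/1000$.

Suppose instead that $a_i<\lambda_i/1000$. Some $z^*\in\mathcal L$ has $\|z^*-\zeta_i\|\le a_i$. Using the masses $m_{\cdot,i}$ shows that $\operatorname{rad}(z^*)\le2a_i$, so $z^*$ is scanned. Either it is selected or an earlier element excludes it. In both cases, some selected $z$ points to $i$ and has $\operatorname{rad}(z)\le2a_i$. There are two possibilities:

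- If $z$ is matched, its partner is $i$, and (11) gives $e_i\le4a_i+2\omega_z$.
- If $z$ is unmatched, then $e_i\le\lambda_i\le2\|z\|\lesssim\omega_z$.

Each $z$ is charged by at most one $i$. By (10),
$$\sum_ie_i^2+\sum_{z\text{ unmatched}}\|z\|^2\lesssim\eta+d\xi.$$

If keeping only $d$ elements removes $k$ matched ones, then at least $k$ unmatched elements of no smaller norm are kept. Removal therefore changes this bound by only a constant factor. Pairing the leftover elements and indices arbitrarily gives $\sum_i\|z_i-\zeta_i\|^2\lesssim\eta+d\xi$. The bound for $v_i^0$ follows from (9).

### C.3 Accounting for Estimation Error

In practice Stage I uses a positive semidefinite estimate $\widehat\Gamma$. Write $T=\mathcal U\Gamma^{1/2}$ with $\mathcal U$ an isometry. Then $\widehat\Gamma$ is the exact Gram operator of $T'=\mathcal U\widehat\Gamma^{1/2}$. The Powers–Størmer inequality gives $\|T-T'\|^2\le\|\Gamma-\widehat\Gamma\|_1$, which Lemma B.3 makes at most $\xi$.

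The analysis above applies to $T'$. Each nonzero output has the form $T'(y,y)$ for a known unit vector $y$, and we pass $T(y,y)$ to the next stage. This adds only $O(d\xi)$ to the error and proves Proposition 6.2. ∎

## D Refining Each Direction

This appendix proves Proposition 6.3. Omit the index $i$, and write $\eta_p=\|(z-\zeta)_p\|^2$. Choose the sign of $u$ so that $\langle v^0,u\rangle\ge0$. If the initial angle exceeds $\pi/4$, the claim follows from $D\le\lambda^2\le2\lambda^2s(v^0,u)$. We therefore assume that it is at most $\pi/4$.

**Lemma D.1.** *Move $v$ on the sphere with unit velocity $w\perp v$. On symmetric tensors, the derivative of $Q_{v,\tau}^{\otimes p}$ has operator norm at most $2\sqrt{p\tau}$.*

*Proof.* Write $Q=Q_{v,\tau}$. As a bilinear form on symmetric tensors, the derivative equals $p\tau(vw^\top+wv^\top)\otimes Q^{\otimes(p-1)}$. For a symmetric tensor $f$,
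$$\|(w^\top\otimes Q^{\otimes(p-1)})f\|^2\le\big\langle f,\big((I-vv^\top)\otimes(Q^2)^{\otimes(p-1)}\big)f\big\rangle.$$
We may average the operator on the right over the position of its first factor. On tensors with exactly $n\ge1$ factors in $v^\perp$, the average acts as the scalar
$$\frac np(1-\tau)^{2(n-1)}\le\frac1{p\tau}.$$
It vanishes for $n=0$. Cauchy–Schwarz now bounds each of the two terms of the derivative by $\sqrt{p\tau}$. ∎

For $t\in\mathcal G$, define the signal and noise at that scale by
$$B_t:=\sum_{1/2<tp\le1}\lambda_p^2,\qquad N_t:=\sum_ptp\,e^{-tp}\eta_p .$$
Since the grid is dyadic, $\sum_tN_t\lesssim\|z-\zeta\|^2$.

**Lemma D.2.** *The run with parameter $t$ contains an iterate whose angle $\theta$ to $u$ satisfies*
$$B_t\min\{1,\theta^2/t\}\le C(N_t+\xi).\tag{12}$$

*Proof.* Suppose that no iterate satisfies (12). We prove by induction that the $k$-th iterate has $\theta\le\theta_k$.

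If $\theta\le\theta_k/2$, any step of length $\theta_k/4$ preserves this invariant. Assume now that $\theta\in[\theta_k/2,\theta_k]$. The choice of $\tau$ gives
$$\tfrac18\min\{\theta^2,t\}\le\tau\theta^2\le t/2,\qquad(1-\tau\sin^2\theta)^{p-1}\ge e^{-tp}.\tag{13}$$

Put $a_p=e^{-2tp}-e^{-3tp}$, so that $a_p\le tp\,e^{-2tp}$. By (F5), the contribution of $\zeta$ alone to $\Psi_{t,\tau}$ is $\sum_pa_p\lambda_p^2(1-\tau\sin^2\theta)^p$. Its gradient points along the geodesic toward $u$ and has length $\tau S\sin2\theta\ge\tau\theta S$, where
$$S:=\sum_pa_p\,p\,\lambda_p^2(1-\tau\sin^2\theta)^{p-1}\gtrsim B_t/t .$$

By Lemma D.1, the estimated gradient differs from this vector by at most
$$\xi+2\sum_pa_p\sqrt{p\tau}\,\big(2\lambda_p\sqrt{\eta_p}+\eta_p\big)\le\xi+4\sqrt{\tau SN_t}+2\sqrt{\tau/t}\,N_t .$$
The last inequality uses Cauchy–Schwarz, (13), and $\sqrt xe^{-x}\le1$.

Set $Z=\tau\theta^2S$. The ratio of error to signal is at most $(\xi+4\sqrt{ZN_t}+2N_t)/Z$. By (13), $Z\gtrsim B_t\min\{1,\theta^2/t\}$. Since (12) fails, a sufficiently large $C$ ensures that the estimated direction is within angle $1/10$ of the correct one. The next angle is then at most
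$$\theta-\theta_k/4+\theta_k/40\le0.8\,\theta_k,$$
which closes the induction.

The last iterate therefore has $\theta^2\le2^{-J}$. Since $B_t/t\le2\sum_pp\lambda_p^2\le2\Lambda^2$, it satisfies (12). This is a contradiction. ∎

Let $\theta_*$ be the smallest angle over all runs. It satisfies (12) for every $t$ simultaneously. Hence
$$D(\sin^2\theta_*)\le\sum_{t\in\mathcal G}B_t\min\{1,\theta_*^2/t\}+\sum_{p>2^J}\lambda_p^2\lesssim\|z-\zeta\|^2+J\xi .$$

It remains to check the selection rule. Its criterion is
$$R_z(I)-R_z(vv^\top)=\|z-\mathbb E[z\mid v\cdot x,\rho]\|^2.$$
The square root of this expression is $1$-Lipschitz in $z$. For $z=\zeta$, the expression equals $D(s(v,u))$. Thus the selected iterate obeys the same bound up to a constant factor, proving Proposition 6.3. ∎

## E Assembling the Basis

Call $c:[0,1]\to[0,\infty)$ *sublinear* if $c$ is nondecreasing and $c(s)/s$ is nonincreasing. Both $c_i$ and $D_i$ are sublinear. Since $\sqrt{s(u,v)}=\|uu^\top-vv^\top\|_{\rm op}$ is a metric on lines, every sublinear $c$ satisfies
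$$c(s)\le c(r)\max\{1,s/r\},\qquad c(s(u,y))\le4c(s(u,v))+4c(s(v,y)).\tag{14}$$
In addition, $c_i$ is constant on $[0,2^{-J}]$. Rounding its argument up to $\mathcal G$ therefore at most doubles it. The bound $c_i\ge\xi$ absorbs the error in solving the convex programs.

### E.1 Weighted Orthogonalization

**Lemma E.1.** *Let $v_1,\ldots,v_m\in\mathbb R^d$ be unit vectors with Gram matrix $G$, where $m\le d$. For any positive weights $w_i$,*
$$\min_{(y_i)\text{ orthonormal}}\sum_iw_i|y_i-v_i|^2\le2\sum_{i\ne j}\min\{w_i,w_j\}\,G_{ij}^2.$$

*Proof.* Let $W=\operatorname{diag}(w_i)$ and $B=W(G-I)W$. For $a\in[0,1]$, set
$$A_a=W^2+aB\succeq(1-a)W^2,\qquad\psi(a)=\operatorname{tr}W-\operatorname{tr}A_a^{1/2}.$$
The SVD solution of the Procrustes problem shows that the minimum equals $2\psi(1)$. We have $\psi'(a)=-\frac12\operatorname{tr}(A_a^{-1/2}B)$. Since $B$ has zero diagonal, $\psi(0)=\psi'(0)=0$.

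The formula $A^{-1/2}=\frac1\pi\int_0^\infty t^{-1/2}(A+tI)^{-1}dt$ gives
$$\psi''(a)=\frac1{2\pi}\int_0^\infty t^{-1/2}\operatorname{tr}\big[(A_a+tI)^{-1}B(A_a+tI)^{-1}B\big]\,dt.$$
The function $H\mapsto\operatorname{tr}(HBHB)$ is monotone on positive semidefinite matrices. Replacing $A_a$ by $(1-a)W^2$ and evaluating the integral therefore yields
$$\psi''(a)\le\frac{(1-a)^{-3/2}}2\sum_{i\ne j}\frac{w_iw_j}{w_i+w_j}G_{ij}^2 .$$
Substitute this into $\psi(1)=\int_0^1(1-a)\psi''(a)\,da$. ∎

### E.2 Proof of Proposition 6.4

Write $\Omega=\sum_ic_i(s(u_i,v_i))$.

**Step 1.** Placing $u_iu_i^\top$ at the smallest grid radius $r\ge s(u_i,v_i)$ is feasible for (3) and has value at most $4\Omega$. Let $\omega_i$ be the contribution of index $i$ to the computed solution, so that $\sum_i\omega_i\lesssim\Omega$.

Radii at least $\bar r_i$ carry trace at least $1/2$, so $c_i(\bar r_i)\le2\omega_i$. Put $s_i=\langle X_i,I-v_iv_i^\top\rangle/\operatorname{tr}X_i$. Since $w_i$ is nonincreasing, $w_i(\bar r_i)s_i\le2\omega_i$. Thus (14) gives $c_i(s_i)\le2\omega_i$.

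For a discarded index, $s_i>1/2$. Any choice of $y_i$ then costs at most $c_i(1)\le4\omega_i$.

For a retained index, the top eigenvalue of $X_i$ is at least $\frac12\operatorname{tr}X_i\ge\frac14$. Hence $s(v_i',v_i)\le2s_i$ and $v_i'v_i'^\top\preceq4X_i$. Summing over retained indices from now on, we obtain
$$\sum_ic_i(s(v_i',v_i))+\sum_ic_i(s(v_i',u_i))\lesssim\Omega,\qquad\sum_iv_i'v_i'^\top\preceq4I.\tag{15}$$

**Step 2.** Let $r_i^*$ be the smallest grid radius at least $s(v_i',u_i)$, and put $w_i^*=w_i(r_i^*)$. Choose the sign of $u_i$ so that $e_i=v_i'-u_i$ satisfies $|e_i|^2\le2r_i^*$. For $i\ne j$,
$$G_{ij}=\langle e_i,v_j'\rangle+\langle u_i,e_j\rangle.$$
By (15) and orthonormality,
$$\sum_{i\ne j}\min\{w_i^*,w_j^*\}G_{ij}^2\le10\sum_iw_i^*|e_i|^2\le20\sum_ic_i(r_i^*)\lesssim\Omega.$$
Point masses at $r_i^*$ therefore give (4) the value $O(\Omega)$.

For the rounded solution, $\mathbb P[\mathbf r_i\ge r_i]\ge1/3$, so $c_i(r_i)\le3\,\mathbb E\,c_i(\mathbf r_i)$. Moreover, the integrand in (4) is at least $1/3$ whenever $a<\min\{w_i(r_i),w_j(r_j)\}$. Hence
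$$\sum_ic_i(r_i)+\sum_{i\ne j}\min\{w_i(r_i),w_j(r_j)\}G_{ij}^2\lesssim\Omega.$$

**Step 3.** By (14), $c_i(s(y_i,v_i'))\le c_i(r_i)+w_i(r_i)|y_i-v_i'|^2$. Lemma E.1 and Step 2 bound the sum of these terms by $O(\Omega)$. Combining this with (14), (15), and the cost of the discarded indices proves the proposition. ∎

## F Proof of the Main Theorem

### F.1 Reduction to Orthogonal Coordinates

**Lemma F.1.** *Let $\pi$ be $K$-regular with $\|\operatorname{Cov}(\pi)-I\|_F\le\xi$. Suppose that $\mathrm{KL}(A_\#q\|\pi)=k<\infty$ for a product $q$. Then there are a vector $m$, an orthogonal $U$, and a random vector $Z$ with independent, centered, variance-one, $K^2$-regular coordinates such that*
$$\mathrm{KL}(\operatorname{Law}(m+UZ)\,\|\,\pi)\lesssim K^2(k+\xi^2).$$

*Proof.* Normalize the columns of $A$ to unit length, rescaling $q$ accordingly. Replace each factor of $q$ in turn by its coordinatewise optimum, which is proportional to $\exp(-\mathbb E_q[V(Ay)\mid y_i])$. This does not increase the divergence and makes every factor $K$-regular.

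By (F1), standardizing these factors makes them $K^2$-regular. After updating $A$, the approximation is the law of $X=m+AZ$, with $Z$ as in the statement.

Take the polar decomposition $A=SU$. Couple $X$ optimally with $X^*\sim\pi$, and set $W=\|X-X^*\|_{L^2}$. By (F1) and (F2),
$$W^2\le2Kk,\qquad\|S-I\|_F\le W+\xi .$$
Replacing $AZ$ by $UZ$ lowers the entropy by $\log\det S$. By smoothness of $V$, it increases the divergence by at most
$$\langle H,I-S\rangle+\tfrac K2\|S-I\|_F^2+\log\det S,\qquad H:=\mathbb E[\nabla V(X)(UZ)^\top].\tag{16}$$

Let $\bar X^*=X^*-\mathbb EX^*$. Integration by parts gives $\mathbb E[\nabla V(X^*)\bar X^{*\top}]=I$ and $\mathbb E[\nabla V(X^*)\nabla V(X^*)^\top]\preceq KI$. Therefore
$$H-I=\mathbb E[(\nabla V(X)-\nabla V(X^*))(UZ)^\top]+\mathbb E[\nabla V(X^*)(UZ-\bar X^*)^\top].$$
For random vectors $P,Q$, Cauchy–Schwarz gives $\|\mathbb EPQ^\top\|_F\le\|P\|_{L^2}\|\mathbb EQQ^\top\|_{\rm op}^{1/2}$. Hence
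$$\|H-I\|_F\le KW+\sqrt K\,(W+\|S-I\|_F).$$
Finally, $\operatorname{tr}(I-S)+\log\det S\le0$. Thus (16) is at most $CK(W+\xi)^2$, which proves the lemma. ∎

### F.2 Combining the Stages

We first verify (6). Put $\Delta_i=\|z_i-\zeta_i\|$ and
$$\widehat D_i(s):=R_{z_i}(I)-R_{z_i}((1-s)I)=\sum_p\|(z_i)_p\|^2\big(1-(1-s)^p\big).$$
This function is sublinear, and $|\widehat D_i^{1/2}-D_i^{1/2}|\le\Delta_i$. By construction, $c_i\ge\widehat D_i$ everywhere and $c_i\le\widehat D_i+2\xi$ on $\mathcal G$. Since $D_i(2^{-J})\le\Lambda^22^{-J}\le\xi$, it follows that
$$D_i\lesssim c_i+\Delta_i^2,\qquad c_i\lesssim D_i+\Delta_i^2+\xi .$$
By (14) and Proposition 6.4,
$$\sum_iD_i(s(y_i,u_i))\lesssim\sum_i\big(D_i(s(v_i,u_i))+\Delta_i^2+\xi\big).$$
Propositions 6.2 and 6.3 now give (6).

**Proof of Theorem 5.1.** Set $K=2\kappa$ and $\Lambda=K^4$. By (F4), polynomially many queries give an estimate $\widehat\Sigma$ for which the whitened target is $K$-regular and has covariance within $\xi$ of $I$ in Frobenius norm. Whitening does not change $\mathrm{OPT}$, so we continue to call this target $\pi$.

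Apply Lemma F.1 to an approximation with error at most $\mathrm{OPT}+\xi$, and let $\mu$ be the law of $m+UZ$. By the symmetries in Appendix B.1 and Lemma B.2,
$$b^\mu=m+\sum_iu_if_i(u_i\cdot x,\rho),\qquad f_i=\beta_i(\rho)x+h_i,\qquad\|\beta_i\|\le K^2\lambda_i .$$
Lemma B.1 gives $\|\partial_xh_i\|\le\Lambda$. Proposition 6.1, applied with regularity $K^2$, gives
$$\eta\le\|b^\pi-b^\mu\|^2\lesssim K^{12}(\mathrm{OPT}+\xi).\tag{17}$$

Relabel the columns of $Y$ as in (6), and choose their signs so that $\alpha_i:=\langle y_i,u_i\rangle\ge0$. Let $\mu'$ be the law of $m+YZ$. It is $K^2$-regular and is a product in the basis $Y$. Suppressing $\rho$,
$$b^{\mu'}-b^\mu=\sum_iy_i\big(f_i(y_i\cdot x)-f_i(u_i\cdot x)\big)+\sum_i(y_i-u_i)f_i(u_i\cdot x).$$
The terms of the first sum are orthogonal because the $y_i$ are. The terms of the second are independent and centered. Hence
$$\|b^{\mu'}-b^\mu\|^2\lesssim\sum_i\sum_{p\ge1}\|(f_i)_p\|^2(1-\alpha_i^p)\lesssim K^4\sum_iD_i(s(y_i,u_i)).$$
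The last step uses $\lambda_i^2s\le D_i(s)$ for the linear terms, and $1-\alpha^{p+1}\le1-\alpha^{2p}$ for the others.

By (6), (17), and Proposition 6.1,
$$\mathrm{MF}(Y)\le\mathrm{KL}(\mu'\|\pi)\le4K^4\|b^{\mu'}-b^\pi\|^2\lesssim K^{20}(\mathrm{OPT}+dJ\xi).$$
Choose $\xi=1/\operatorname{poly}(d,\kappa,1/\varepsilon)$ so that the additive term is at most $\varepsilon$. Undoing the whitening gives the stated bound for $\widehat A$.

The list and all three convex programs have polynomial size. Both semidefinite programs are strictly feasible at the point where all blocks are equal multiples of $I$. Lemma B.3 implements every estimate at polynomial cost. A union bound over these estimates and Stage I gives success probability at least $0.99$. ∎

**Proof of Corollary 5.2.** In whitened coordinates, $\widehat q$ is $K$-regular by (F1). The product of the marginals minimizes $\mathrm{KL}(\pi\|\cdot)$ among products in the basis $Y$. Thus $\mathrm{KL}(\pi\|\widehat q)\le\mathrm{KL}(\pi\|\mu')$.

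Proposition 6.1 allows the arguments of KL to be exchanged between regular laws at a cost of $CK^C$. This bounds both divergences. Undo the whitening, apply (F1) for $W_2$, and decrease $\xi$ by a polynomial factor. ∎

**Proof of Corollary 5.3.** No whitening is needed, so the first bound follows from the proof of Theorem 5.1. For any orthogonal $U$, the product of the marginals in that basis is $K$-regular. Proposition 6.1 therefore gives $\mathrm{OPT}\le CK^C\mathcal I(U)$. Since $\mathcal I(Y)=\mathrm{KL}(\pi\|\widehat q)$, the proof of Corollary 5.2 gives the second bound. ∎

## G Proof of Challenges

Both constructions satisfy Assumption 3.1 after a scalar rescaling, which does not affect $\mathrm{MF}$.

### G.1 Barrier for Second-Moment Rules

**Proof of Proposition 3.2.** Fix a symmetric, regular, non-Gaussian law $\nu$ on $\mathbb R$ with variance one, and let $\pi=U_\#\nu^{\otimes d}$. Then $\mathrm{OPT}=0$. All three matrices in the statement are multiples of $I$ that do not depend on $U$. The rule therefore returns the same $R=(r_1,\ldots,r_d)$ for every $U$.

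Choose $U$ so that $R^\top U$ is the orthogonal Hartley matrix, whose entries are at most $\sqrt{2/d}$ in absolute value. Let $h=b^\nu_{\ge2}$, which is nonzero because $\nu$ is not Gaussian. The field $b^\pi_{\ge2}=\sum_iu_ih(u_i\cdot x)$ has squared norm $d\|h\|^2$. Its projection onto fields that are coordinatewise in $R$ has squared norm
$$\sum_a\sum_{p\ge2}\|h_p\|^2\Big(\sum_i\langle r_a,u_i\rangle^{p+1}\Big)^2\le2\|h\|^2 .$$
As in Lemma F.1, the infimum defining $\mathrm{MF}(R)$ may be restricted to regular products. Proposition 6.1 then gives $\mathrm{MF}(R)\ge c_\nu(d-2)$ for some $c_\nu>0$. ∎

### G.2 Hardness of Approximation

**Proof of Proposition 3.3.** Take a graph on $d$ vertices, with $d$ large and minimum vertex cover size $\mathrm{vc}\ge1$. Choose unit vectors $v_i$ whose inner products are $1/(2d)$ on edges and $0$ on non-edges. They exist because the prescribed Gram matrix is diagonally dominant. Set
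$$k=d^4,\qquad\delta=d^{-10},\qquad f_S(x)=\sum_{i\in S}\cos(kv_i\cdot x),\qquad V(x)=\tfrac12|x|^2-\delta f_{[d]}(x).$$
Then $\|\nabla^2V-I\|_{\rm op}\le2d^{-2}$.

Let $Z_S=\mathbb E_\gamma e^{\delta f_S}$. Up to errors $e^{-\Omega(k^2)}$, the cosines are centered and uncorrelated under $\gamma$, with variance $1/2$. Since $|\delta f_S|\le\delta d$, Taylor expansion gives, uniformly in $S$,
$$\log Z_{[d]}-\log Z_S=\tfrac{\delta^2}4\big(|S^c|+o(1)\big).\tag{18}$$

*Completeness.* If $S$ is independent, the vectors $(v_i)_{i\in S}$ are orthonormal. Thus $q\propto e^{\delta f_S}\gamma$ is a rotated product. The same expansion gives $\mathbb E_qf_{S^c}=O(\delta^2d^3)$. By (18),
$$\mathrm{OPT}\le\tfrac{\delta^2}4(\mathrm{vc}+o(1)).$$

*Soundness.* Let $q$ be the image under $A$ of a product, with $\mathrm{KL}(q\|\pi)\le\delta^2d$. Pinsker's inequality and $|\delta f_{[d]}|\le\delta d$ give $\mathrm{TV}(q,\gamma)=O(\delta d)$.

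Let $y_a$ be the normalized rows of $A^{-1}$. The variables $y_a\cdot x$ are independent under $q$. Under $\gamma$, the covariance of $\sin(y_a\cdot x)$ and $\sin(y_b\cdot x)$ is $e^{-1}\sinh\langle y_a,y_b\rangle$. Hence $|\langle y_a,y_b\rangle|=O(\delta d)$ for $a\ne b$.

Write $v_i=\sum_ac_{ia}y_a$. Let $S$ consist of the indices $i$ for which at most one $|c_{ia}|$ exceeds $d^{-3}$. Each such $v_i$ is within $O(d^{-2})$ of some $\pm y_a$. Inner products between these vectors are therefore within $O(d^{-2})$ of $\{0,\pm1\}$, and none equals $1/(2d)$. Thus $S$ is an independent set.

For $i\notin S$, the expectation $\mathbb E_qe^{\mathrm ikv_i\cdot x}$ factors over $a$. At least two factors have modulus at most $e^{-d^2/2}+O(\delta d)$. Hence $|\mathbb E_qf_{S^c}|=O(\delta^2d^3)$. The Donsker–Varadhan inequality and (18) give
$$\mathrm{KL}(q\|\pi)\ge-\delta\,\mathbb E_qf_{S^c}-\log\mathbb E_\pi e^{-\delta f_{S^c}}=\tfrac{\delta^2}4\big(|S^c|-o(1)\big).$$

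The set $S$ is computable from $A$. With $\varepsilon=\delta^2/d$, any $A$ satisfying $\mathrm{MF}(A)\le c\cdot\mathrm{OPT}+\varepsilon$ therefore yields a vertex cover of size at most $c\cdot\mathrm{vc}+o(1)$. Approximating vertex cover within a factor of $1.36$ is NP-hard (Dinur and Safra, 2005), which proves the proposition. ∎
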